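\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Proposition}[theorem]{Proposition}
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{Remark}[theorem]{Remark}
\newtheorem{Example}[theorem]{Example}
\newtheorem{Assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Vf}{V^{\mathrm{f}}}

\begin{document}

\title{Terminal costs for strictly pre-dissipative receding horizon control: exact conditions for variable horizon stability and transient optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gr\"une and Zanon showed that a terminal cost practically stabilizes strictly pre-dissipative receding horizon control if its sum with a strict storage function is bounded from below, and they conjectured a converse. We weaken their condition. Under regularity and coercivity assumptions, the closed loop is semiglobally practically stable for variable horizons if and only if the terminal cost plus the non-strict required supply is radially unbounded. The same condition characterizes transient optimality for constant horizons. Under local growth assumptions we also characterize local exponential stability for variable horizons. The conjectured converse, which concerns stability for constant horizons, is false.
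\end{abstract}

\section{Introduction}

A receding horizon or model predictive controller computes its input by optimizing over a finite horizon anew at every sampling instant \cite{GP17}. For general stage costs, the analysis of the closed loop rests on strict dissipativity. This property leads to asymptotic stability if suitable terminal conditions are imposed \cite{ARA11,DAR11}. Without them it leads to practical asymptotic stability and approximate transient optimality \cite{Gr13,GS14}, and the remaining offset can be removed by a linear terminal cost \cite{ZF18}.

Dissipativity, due to Willems \cite{Wi72}, is expressed through a storage function $\lambda$. If $\lambda$ is not required to have a lower bound, one speaks of strict pre-dissipativity \cite{GG18}, and the closed loop can then be unstable for all horizons. Gr\"une and Zanon \cite{GZ26} showed that a terminal cost $\Vf$ repairs this. Under technical assumptions, they obtain semiglobal practical stability if $\Vf+\lambda$ is bounded from below, and asymptotic stability if this sum is positive semidefinite. The best choice of $\lambda$ is the required supply $\lambda_{rs}$ for the strict dissipation inequality, and they conjectured that $\Vf\ge-\lambda_{rs}$ is necessary for (practical) asymptotic stability.\footnote{We refer to the statements and the numbering in the arXiv version of \cite{GZ26}.}

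In this note we ask exactly which terminal costs work. The answer involves the required supply $\lambda_0$ for the \emph{non-strict} dissipation inequality. For this summary suppose that $\lambda_0$ is bounded on bounded sets. Otherwise it is replaced by the supply required from a ball around the equilibrium.
\begin{itemize}
\item Suppose that trajectories of bounded rotated cost are bounded, and that either the continuity assumption of \cite{GZ26} or a controllability assumption holds. Then semiglobal practical stability follows, even if the horizon varies from step to step, as soon as $\Vf+\lambda$ is bounded from below on each sublevel set of $\Vf+\lambda_0$. Under a coercivity assumption, which holds for compact input sets, this condition is equivalent to radial unboundedness of $\Vf+\lambda_0$. It is then also necessary, both for stability with variable horizons and for transient optimality with constant horizons (Theorem~\ref{thm:main}).
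\item Under local growth and controllability assumptions of order $p$, local exponential stability for variable horizons holds if and only if the equilibrium is the global minimizer of $\Vf+\lambda_0$, with growth of order $p$ (Theorem~\ref{thm:exp}).
\item The conjecture is false, even with $\lambda_0$ in place of $\lambda_{rs}$. In fact, no lower bound on $\Vf$ can in general characterize practical stability for constant horizons alone (Theorem~\ref{thm:counter}). Corrected versions hold for non-practical stability and for a class of scalar systems (Propositions~\ref{prop:true} and~\ref{prop:scalar}).
\end{itemize}
The gain over \cite{GZ26} can be large. In Example~\ref{ex:gap} no polynomial terminal cost meets the conditions of \cite{GZ26}, whichever storage function is used, yet every radially unbounded terminal cost is practically stabilizing.

Comparing the terminal cost with an extremal non-strict storage function is not a new idea. For linear quadratic problems it amounts to a comparison with the antistabilizing solution of the Riccati equation, see \cite{Wi71,ZG26}. A dissipativity notion built on two non-strict storage functions, together with stabilizing terminal cost designs, is proposed in \cite{Za26}. Conditions at infinity that make value functions converge are known in max-plus spectral theory \cite{AGW05} and for Hamilton--Jacobi equations \cite{BR06,Is08}. Our sufficiency proofs adapt turnpike and Lyapunov arguments from \cite{GMTT05,Gr13,GS14}. What we add are the exact conditions for nonlinear problems on unbounded state spaces, the converse statements, and the counterexample.

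Section~\ref{sec:problem} fixes the setting. The results are stated and proved in Section~\ref{sec:results} and applied to two examples in Section~\ref{sec:examples}. Conclusions are drawn in Section~\ref{sec:conclusions}.

\section{Problem Statement}\label{sec:problem}

\subsection{Receding horizon control}

The system is $x_{k+1}=f(x_k,u_k)$ with $x_k\in\R^{n_x}$, $u_k\in\R^{n_u}$ and a closed constraint set $\Z\subset\R^{n_x}\times\R^{n_u}$. We write $\X$ for the projection of $\Z$ onto the states and $\X_r:=\{x\in\X:\|x\|\le r\}$. A \emph{trajectory} of length $n\in\{0,1,\dots,\infty\}$ is a solution with $(x_k,u_k)\in\Z$ for all $k<n$. The optimal control problem is
\begin{equation}\label{eq:ocp}
V_N(x):=\min\ \sum_{k=0}^{N-1}\ell(x_k,u_k)+\Vf(x_N),
\end{equation}
where the minimum is over the trajectories of length $N$ with $x_0=x$, and $V_0:=\Vf$. As in \cite{GZ26}, the functions $f,\ell,\Vf$ are continuous, there is no terminal constraint, and a minimizer $(x_k^\star,u_k^\star)$ is assumed to exist for all $x\in\X$ and $N\ge1$. We normalize the optimal steady state to $(0,0)\in\Z$, with $f(0,0)=0$ and $\ell(0,0)=0$.

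Given horizons $N_j\ge2$, a \emph{closed-loop solution} satisfies $\hat x_{j+1}=f(\hat x_j,\hat u_j)$, where $\hat u_j$ is the first input of any minimizer of \eqref{eq:ocp} with $x=\hat x_j$ and $N=N_j$. Such solutions remain in $\X$.

\begin{Definition}\label{def:spas}
The origin is \emph{semiglobally practically asymptotically stable (SPAS) for variable horizons} if there is $\beta\in\mathcal{KL}$ with the following property. For all $\Delta,\delta>0$ there is $\bar N\ge2$ such that every closed-loop solution with $\hat x_0\in\X_\Delta$ and all $N_j\ge\bar N$ satisfies
\begin{equation}\label{eq:spas}
\|\hat x_j\|\le\max\{\beta(\|\hat x_0\|,j),\,\delta\}\qquad\text{for all }j\ge0.
\end{equation}
It is \emph{SPAS for constant horizons} if this holds for the solutions with $N_j\equiv N\ge\bar N$.
\end{Definition}

The second, weaker property is the one proved in \cite{GZ26}, where it is written with $\Delta(N)\to\infty$ and $\delta(N)\to0$. The first also covers schemes that adapt the horizon or apply several inputs of one prediction.

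\subsection{Strict dissipativity and the required supply}

\begin{Definition}
Problem \eqref{eq:ocp} is \emph{strictly pre-dissipative} if there are a continuous storage function $\lambda:\R^{n_x}\to\R$ with $\lambda(0)=0$ and $\alpha\in\K$ such that
\begin{equation}\label{eq:diss}
L(x,u):=\ell(x,u)+\lambda(x)-\lambda(f(x,u))\ge\alpha(\|x\|)\qquad\text{on }\Z.
\end{equation}
The sum of $L$ along a trajectory is called its \emph{rotated cost}.
\end{Definition}

The next assumption is in force throughout Section~\ref{sec:results}.

\begin{Assumption}\label{as:diss}
Problem \eqref{eq:ocp} is strictly pre-dissipative. For all $\Delta,c>0$ there is $r>0$ such that every trajectory that starts in $\X_\Delta$ and has rotated cost at most $c$ satisfies $\|x_k\|\le r$ for all $k$ smaller than its length.
\end{Assumption}

The second part is automatic for $\alpha\in\K_\infty$, the class used in \cite[Chapter 8]{GP17}, on which \cite[Theorem 3.9]{GZ26} is based. It also holds if bounds on $x$ and $L(x,u)$ imply a bound on $u$, because at most $c/\alpha(1)$ of the states in question lie outside the unit ball.

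Let $W_\infty(x)$ be the infimum of the rotated cost over all infinite trajectories from $x$. The following is a version of the approximate transient optimality studied in \cite{GS14}.

\begin{Definition}\label{def:trans}
The scheme is \emph{transient optimal for constant horizons} if
\begin{equation}\label{eq:gamma}
W_\infty(x)\le\gamma(\|x\|)\quad\text{on }\X\text{ for some }\gamma\in\K_\infty,
\end{equation}
and if for all $\Delta,\varepsilon>0$ and $K\in\mathbb N$ there is $\bar N$ such that every closed-loop solution with $\hat x_0\in\X_\Delta$ and $N_j\equiv N\ge\bar N$ satisfies
\[
\sum_{j=0}^{K-1}L(\hat x_j,\hat u_j)\le W_\infty(\hat x_0)+\varepsilon .
\]
\end{Definition}

For $\Delta\ge0$ we define the \emph{required supply from $\X_\Delta$} by
\[
\lambda_\Delta(y):=\inf\Big\{\sum_{k=0}^{n-1}\ell(x_k,u_k):\ \text{trajectories of finite length $n\ge0$ with }x_0\in\X_\Delta,\ x_n=y\Big\},
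\]
with $\inf\emptyset=+\infty$. It depends on neither $\lambda$ nor $\alpha$. Summing \eqref{eq:diss} shows that $\lambda_\Delta>-\infty$, $\lambda_0\ge\lambda$ and $\lambda_0(0)=0$. Moreover, $\lambda_\Delta\le0$ on $\X_\Delta$, and
\[
L_\Delta(x,u):=\ell(x,u)+\lambda_\Delta(x)-\lambda_\Delta(f(x,u))\ge0
\]
for all $(x,u)\in\Z$ with $\lambda_\Delta(x)<\infty$. Concatenating trajectories gives
\begin{equation}\label{eq:compare}
\lambda_\Delta\le\lambda_0\le\lambda_\Delta+\sup\nolimits_{\X_\Delta}\lambda_0 .
\end{equation}
The function $\lambda_{rs}$ of \cite{GZ26} is defined like $\lambda_0$, with $\ell(x,u)-\alpha(\|x\|)$ in place of $\ell(x,u)$. Hence $\lambda_{rs}\le\lambda_0$.

\section{Main results}\label{sec:results}

We abbreviate $W_N:=V_N+\lambda$ and $a_N:=V_N(0)=W_N(0)$. The first assertion of the following lemma is \cite[Lemma 3.1]{GZ26}.

\begin{Lemma}\label{lem:rot}
The problem with stage cost $L$ and terminal cost $W_0=\Vf+\lambda$ has the same minimizers as \eqref{eq:ocp}, and its optimal value function is $W_N$. The sequence $a_N$ is nonincreasing, with limit
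\[
a:=\inf_{y}\,(\Vf+\lambda_0)(y)\in[-\infty,\infty).
\]
\end{Lemma}
\begin{IEEEproof}
By telescoping, the two objectives differ by $\lambda(x_0)$. Resting at the origin for one step is free, so $a_{N+1}\le a_N$. Both $\inf_Na_N$ and $a$ equal the infimum of the objective in \eqref{eq:ocp} over all finite trajectories from the origin.
\end{IEEEproof}

We treat practical and exponential stability in turn, and then discuss the conjecture.

\subsection{Results for radially unbounded $\Vf+\lambda_\Delta$}

A function with values in $\R\cup\{+\infty\}$ is called \emph{radially unbounded} if its sublevel sets are bounded. For sufficiency we need one of two regularity properties. The first is part of \cite[Assumption 3.8]{GZ26}. The second does not involve $\Vf$.

\begin{Assumption}\label{as:reg}
At least one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item There is $\gamma_V\in\K$ with $|V_N(x)-V_N(0)|\le\gamma_V(\|x\|)$ for all $x\in\X$ and $N\ge1$.
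\item There are $r_0>0$, $d\ge1$ and $\gamma_c\in\K$ such that each $x\in\X_{r_0}$ can be reached from the origin, and steered to the origin, in $d$ steps with rotated cost at most $\gamma_c(\|x\|)$. For each $\Delta>0$, the points of $\X_\Delta$ can be steered to the origin with uniformly bounded rotated cost.
\end{enumerate}
\end{Assumption}

In case (a) we put $r_0:=1$. The next assumption is used only for necessity. It says that nearly cheapest trajectories do not make arbitrarily long jumps out of a bounded set.

\begin{Assumption}\label{as:jump}
For all $\Delta,r>0$, the map $f$ is bounded on the set of $(x,u)\in\Z$ with $\|x\|\le r$, $\lambda_\Delta(x)<\infty$ and $L_\Delta(x,u)\le1$.
\end{Assumption}

This holds if the inputs are confined to a compact set. By \eqref{eq:compare}, it also holds if $\lambda_0$ is bounded on each $\X_\Delta$ and $L_0(x,u)\to\infty$ as $\|u\|\to\infty$, uniformly for bounded $x$. Both examples in \cite{GZ26} are of the second kind.

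\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:diss} and~\ref{as:reg} hold, and consider the following statements.
\begin{enumerate}[label=(\roman*)]
\item For each $\Delta>0$, the function $\Vf+\lambda_\Delta$ is radially unbounded.
\item For each $\Delta>0$, the function $\Vf+\lambda$ is bounded from below on each sublevel set of $\Vf+\lambda_\Delta$.
\item The scheme is transient optimal for constant horizons.
\item The origin is SPAS for variable horizons.
\item Both $a$ and $W_\infty$ are finite, and $W_N\to W_\infty+a$ uniformly on each $\X_\Delta$.
\end{enumerate}
Then (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv) and (ii)$\Rightarrow$(v). If Assumption~\ref{as:jump} holds as well, all five statements are equivalent. If $\lambda_0$ is bounded on each $\X_\Delta$, then $\lambda_\Delta$ can be replaced by $\lambda_0$ in (i) and (ii).
\end{theorem}

The proof uses two lemmas. The first collects the consequences of Assumption~\ref{as:reg}.

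\begin{Lemma}\label{lem:reg}
Under Assumptions~\ref{as:diss} and~\ref{as:reg} the following holds.
\begin{enumerate}[label=(\alph*)]
\item Each $W_N$ is bounded from below on $\X_{r_0}$.
\item $\limsup_{N\to\infty}\sup_{\X_\Delta}W_N<\infty$ for each $\Delta>0$.
\item If $a>-\infty$, then for each $\varepsilon>0$ there is $\eta>0$ such that $|W_N-a|\le\varepsilon$ on $\X_\eta$ for all large $N$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
Under Assumption~\ref{as:reg}(a), all claims follow from $|W_N(x)-a_N|\le\gamma_V(\|x\|)+|\lambda(x)|$. Under Assumption~\ref{as:reg}(b), concatenation gives, for $x\in\X_{r_0}$,
\begin{equation}\label{eq:sandwich}
W_N(x)\ge a_{N+d}-\gamma_c(\|x\|)\quad(N\ge0),\qquad
W_N(x)\le a_{N-d}+\gamma_c(\|x\|)\quad(N\ge d).
\end{equation}
This proves (a) and (c). A trajectory from $x\in\X_\Delta$ to the origin with rotated cost at most $c$ visits $\X_{r_0}$ within $c/\alpha(r_0)$ steps. Hence $W_N(x)\le c+a_0+\gamma_c(r_0)$ for $N\ge d+c/\alpha(r_0)$, which proves (b).
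\end{IEEEproof}

The second lemma is the core of the converse. It is essential that $m$ does not depend on $\Delta$.

\begin{Lemma}\label{lem:conv}
Let Assumptions~\ref{as:diss} and~\ref{as:jump} hold, and suppose there is $m\in\R$ with
\begin{equation}\label{eq:lower}
\liminf_{N\to\infty}\ \inf_{\X_\Delta}W_N\ge m\qquad\text{for all }\Delta>0.
\end{equation}
Then $\Vf+\lambda_\Delta$ is radially unbounded for each $\Delta>0$.
\end{Lemma}
\begin{IEEEproof}
Suppose that $(\Vf+\lambda_\Delta)(y_i)\le c$ and $\|y_i\|\to\infty$. Choose trajectories $(x^i_k,u^i_k)$ of length $n_i$ from $\X_\Delta$ to $y_i$ with $\sum_k\ell(x^i_k,u^i_k)\le\lambda_\Delta(y_i)+1$. Since $\lambda_\Delta(x^i_0)\le0$, telescoping gives
\begin{equation}\label{eq:twosums}
\sum_{k=0}^{n_i-1}L_\Delta(x^i_k,u^i_k)\le1,\qquad
\sum_{k=0}^{n_i-1}L(x^i_k,u^i_k)+W_0(y_i)\le c':=c+1+\sup_{\X_\Delta}\lambda .
\end{equation}
Each term of the first sum is at most $1$. By Assumption~\ref{as:jump} there are thus numbers $\Delta=\rho_0\le\rho_1\le\dots$, independent of $i$, such that $\|x^i_k\|\le\rho_l$ implies $\|x^i_{k+1}\|\le\rho_{l+1}$. Let $k_i$ be the last index with $\|x^i_{k_i}\|\le\Delta$. Then $\|y_i\|\le\rho_{n_i-k_i}$, so $n_i-k_i\to\infty$.

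Fix $K\in\mathbb N$. For large $i$, the point $z_i:=x^i_{k_i+K+1}$ lies in $\X_{\rho_{K+1}}$, and the $K$ states preceding it have norm larger than $\Delta$. The rest of the trajectory has length $M_i:=n_i-k_i-K-1\to\infty$. Using it as a candidate from $z_i$, we obtain from \eqref{eq:twosums}
\[
W_{M_i}(z_i)\le c'-K\alpha(\Delta).
\]
Now \eqref{eq:lower}, applied on $\X_{\rho_{K+1}}$, yields $m\le c'-K\alpha(\Delta)$. This is false for large $K$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The implication (i)$\Rightarrow$(ii) holds because $\Vf+\lambda$ is continuous, and the last sentence of the theorem follows from \eqref{eq:compare}. For the rest we use an intermediate property.
\begin{itemize}
\item[(D)] The bound \eqref{eq:gamma} holds, and for all $\Delta,\varepsilon>0$ there is $\bar N\ge2$ such that all minimizers with $x\in\X_\Delta$ and $N\ge\bar N$ satisfy
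\begin{equation}\label{eq:decrease}
L(x,u_0^\star)+W_\infty(x_1^\star)\le W_\infty(x)+\varepsilon .
\end{equation}
\end{itemize}

\emph{Step 1: (ii) implies (v) and (D).} Fix $\Delta>0$. By Lemma~\ref{lem:reg}(b) there is $c$ such that, for all large $N$ and all $x\in\X_\Delta$, every minimizer satisfies
\[
(\Vf+\lambda_\Delta)(x_N^\star)\le V_N(x)\le c .
\]
By (ii), $W_0(x_N^\star)\ge-c'$ with $c'$ independent of $x$ and $N$. Taking $x=0$ shows that $a\ge-c'$. Moreover, there is $C>0$ with
\begin{equation}\label{eq:budget}
\sum_{k=0}^{N-1}L(x_k^\star,u_k^\star)=W_N(x)-W_0(x_N^\star)\le C
\end{equation}
for all these $x$ and $N$.

Given $\varepsilon>0$, take $\eta$ from Lemma~\ref{lem:reg}(c) and an integer $T>C/\alpha(\eta)$. For large $N$, \eqref{eq:budget} provides $k<T$ with $x_k^\star\in\X_\eta$. For all large $N$ and $N'$, uniformly in $x\in\X_\Delta$, it follows that
\[
W_{N'}(x)\le\sum_{i=0}^{k-1}L(x_i^\star,u_i^\star)+W_{N'-k}(x_k^\star)\le W_N(x)+2\varepsilon,
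\qquad W_N(x)\ge W_{N-k}(x_k^\star)\ge a-\varepsilon .
\]
As $N$ and $N'$ can be interchanged, $W_N-a$ converges uniformly on each $\X_\Delta$ to a function $w\ge0$. By Lemma~\ref{lem:reg}(b) and (c), $w$ is bounded on each $\X_\Delta$ and $w(x)\to w(0)=0$ as $x\to0$. Hence $w(x)\le\gamma(\|x\|)$ for some $\gamma\in\K_\infty$.

By \eqref{eq:budget} and Assumption~\ref{as:diss}, the states $x_1^\star$ lie in a set $\X_r$ that is independent of $x\in\X_\Delta$ and of large $N$. Uniform convergence in the identity $W_N(x)=L(x,u_0^\star)+W_{N-1}(x_1^\star)$ therefore gives \eqref{eq:decrease} with $w$ in place of $W_\infty$.

It remains to show that $w=W_\infty$. Apply the inequality just proved repeatedly, with tolerance $2^{-j-1}\varepsilon$ and a sufficiently long horizon in step $j$. This yields an infinite trajectory from $x$ with rotated cost at most $w(x)+\varepsilon$, so $W_\infty\le w$. Conversely, along any infinite trajectory we have $W_N(x_0)\le\sum_{k<n}L(x_k,u_k)+W_{N-n}(x_n)$, and thus $w(x_0)\le\sum_{k<n}L(x_k,u_k)+w(x_n)$. If the rotated cost is finite, then $x_n\to0$ and $w(x_n)\to0$. Hence $w\le W_\infty$.

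\emph{Step 2: (D) implies (iii) and (iv).} Consider the trajectories of any length $n$ from $\X_s$ with rotated cost at most $3\gamma(s)$. The supremum of $\|x_k\|$, $k<n$, over these trajectories is nondecreasing in $s$ and finite by Assumption~\ref{as:diss}. By \eqref{eq:diss} it tends to $0$ as $s\to0$. It is therefore at most $\sigma(s)$ for some $\sigma\in\K_\infty$. Appending a nearly optimal continuation to a finite trajectory, we obtain for $s>0$
\begin{equation}\label{eq:sigma}
x_0\in\X_s,\quad\sum_{k=0}^{n-1}L(x_k,u_k)+W_\infty(x_n)\le2\gamma(s)\quad\Longrightarrow\quad\|x_n\|\le\sigma(s).
\end{equation}

Given $\Delta,\delta>0$, choose $\eta\in(0,\Delta]$ with $\sigma(\eta)\le\delta$ and an integer $T>2\gamma(\Delta)/\alpha(\eta)$. Choose $\bar N$ such that \eqref{eq:decrease} holds on $\X_{\sigma(\Delta)}$ with tolerance $\gamma(\eta)/(T+1)$. Consider a closed-loop solution with $\hat x_0\in\X_\Delta$ and all $N_j\ge\bar N$. Let $i$ be any time with $\hat x_i\in\X_\Delta$, and put $s_i:=\max\{\|\hat x_i\|,\eta\}\le\Delta$. Induction over $j=i,\dots,i+T+1$, using \eqref{eq:sigma} and \eqref{eq:decrease} alternately, shows that
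\begin{equation}\label{eq:window}
\sum_{k=i}^{j-1}L(\hat x_k,\hat u_k)+W_\infty(\hat x_j)\le W_\infty(\hat x_i)+\frac{j-i}{T+1}\gamma(\eta)\le2\gamma(s_i),
\qquad\|\hat x_j\|\le\sigma(s_i).
\end{equation}
Since $\eta$ can be taken arbitrarily small and $T$ arbitrarily large, the case $i=0$ proves (iii).

By \eqref{eq:window} and the choice of $T$, one of $\hat x_{i+1},\dots,\hat x_{i+T}$ lies in $\X_\eta$. So the solution visits $\X_\eta$ by time $T$, and consecutive visits are at most $T$ steps apart. From the first visit on, \eqref{eq:window} gives $\|\hat x_j\|\le\sigma(\eta)\le\delta$. For $j$ before the first visit, let $i\in\{0,\dots,j\}$ minimize $\|\hat x_i\|$. Then \eqref{eq:window} gives $(j+1)\alpha(\|\hat x_i\|)\le2\gamma(\|\hat x_0\|)$ and $\|\hat x_j\|\le\sigma(\|\hat x_i\|)$. Hence \eqref{eq:spas} holds with
\[
\beta(s,j):=\sigma\Big(\alpha^{-1}\Big(\min\Big\{\alpha(s),\frac{2\gamma(s)}{j+1}\Big\}\Big)\Big)+\frac{s}{j+1},
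\]
which does not depend on $\Delta$ or $\delta$.

\emph{Step 3: (iii) implies (D), and hence (iv).} Given $\Delta,\varepsilon>0$, choose $\eta>0$ with $\gamma(\eta)\le\varepsilon/2$ and $K$ with $(K-1)\alpha(\eta)>\gamma(\Delta)+\varepsilon/2$. The first step of any minimizer from $x\in\X_\Delta$ extends to a closed-loop solution with the same constant horizon $N$. For large $N$, its first $K$ steps have rotated cost at most $W_\infty(x)+\varepsilon/2$. Thus $\hat x_j\in\X_\eta$ for some $j\in\{1,\dots,K-1\}$, and
\[
L(x,u_0^\star)+W_\infty(x_1^\star)\le\sum_{k=0}^{j-1}L(\hat x_k,\hat u_k)+W_\infty(\hat x_j)\le W_\infty(x)+\varepsilon .
\]

\emph{Step 4: under Assumption~\ref{as:jump}, each of (iv) and (v) implies (i).} By Lemma~\ref{lem:conv} it suffices to prove \eqref{eq:lower}. If (v) holds, take $m=a$.

Assume (iv). Let $\bar N_1$ be the bound from Definition~\ref{def:spas} for the pair $(r_0,r_0)$, and put $m:=\inf_{\X_{r_0}}W_{\bar N_1}$. This is finite by Lemma~\ref{lem:reg}(a). Given $\Delta\ge r_0$, let $\bar N_2\ge\bar N_1$ be a bound for the pair $(\Delta,r_0)$, and choose $j_0$ with $\beta(\Delta,j_0)\le r_0$.

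Consider a minimizer with $x\in\X_\Delta$ and $N\ge\bar N_2+2j_0$. Its tails are optimal, so its steps are closed-loop steps with horizons $N,N-1,\dots$. Any finite string of such steps can be continued to a closed-loop solution with arbitrarily long further horizons. Applying \eqref{eq:spas} to the first $j_0$ steps gives $x_{j_0}^\star\in\X_{r_0}$. Applying it to the next $N-\bar N_1-j_0\ge j_0$ steps gives $x^\star_{N-\bar N_1}\in\X_{r_0}$. Since $L\ge0$, we conclude that $W_N(x)\ge W_{\bar N_1}(x^\star_{N-\bar N_1})\ge m$.
\end{IEEEproof}

\begin{Remark}
(a) If $\Vf+\lambda$ is bounded from below on the possible terminal states, then (ii) is immediate. Under Assumption~\ref{as:diss}, the implication (ii)$\Rightarrow$(iv) thus contains \cite[Theorem 3.9]{GZ26}. The bound $W_N(x)\le\inf_u\rho(L(x,u))$ imposed there is not needed.

(b) Assumption~\ref{as:jump} cannot be dropped from the equivalence. For $f(x,u)=u$, $\ell(x,u)=x^2$ and $\Vf=\lambda=0$ we have $\lambda_\Delta\equiv0$, so (ii) holds and (i) fails.
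\end{Remark}

\subsection{Results for positive definite $\Vf+\lambda_0$}

To remove the offset $\delta$ in \eqref{eq:spas} we need bounds of matching order near the origin.

\begin{Assumption}\label{as:order}
There are $p,c_1,c_2>0$ such that Assumption~\ref{as:reg}(b) holds with $\gamma_c(s)=c_2s^p$, the set $\X$ contains the closed ball of radius $r_0$, and $\alpha(s)\ge c_1s^p$ on $[0,r_0]$.
\end{Assumption}

We write $\omega(x):=\min\{\|x\|,r_0\}^p$, so that $L(x,u)\ge c_1\omega(x)$ on $\Z$. The local counterpart of Assumption~\ref{as:jump} is again used only for necessity.

\begin{Assumption}\label{as:localjump}
There is $c_3\ge1$ such that $\omega(f(x,u))\le c_3\big(\omega(x)+L_0(x,u)\big)$ for all $(x,u)\in\Z$ with $\lambda_0(x)<\infty$.
\end{Assumption}

\begin{theorem}\label{thm:exp}
Let Assumptions~\ref{as:diss} and~\ref{as:order} hold, and consider the following statements.
\begin{enumerate}[label=(\roman*)]
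\item There is $c>0$ with $\Vf(y)+\lambda_0(y)\ge\Vf(0)+c\,\omega(y)$ for all $y\in\R^{n_x}$.
\item There are $r,C>0$, $q\in(0,1)$ and $\bar N\ge2$ such that every closed-loop solution with $\hat x_0\in\X_r$ and all $N_j\ge\bar N$ satisfies $\|\hat x_j\|\le Cq^j\|\hat x_0\|$ for all $j\ge0$.
\end{enumerate}
Then (i)$\Rightarrow$(ii), and under Assumption~\ref{as:localjump} also (ii)$\Rightarrow$(i). If (i) holds together with condition (ii) of Theorem~\ref{thm:main}, then $r$ can be chosen arbitrarily large, with $C$ and $\bar N$ depending on $r$.
\end{theorem}
\begin{IEEEproof}
We may assume that $a_0=\Vf(0)=0$, and we write $G:=\Vf+\lambda_0$. For $x\in\X_{r_0}$, \eqref{eq:sandwich} and Assumption~\ref{as:order} give
\begin{equation}\label{eq:local}
W_N(x)\ge a-c_2\omega(x)\ \ (N\ge0),\qquad W_N(x)\le c_2\omega(x)\ \ (N\ge d),\qquad W_\infty(x)\le c_2\omega(x).
\end{equation}

\emph{(i)$\Rightarrow$(ii).} Here $a=0$. Put $C_1:=c_2+2c_2^2/c$ and choose $r_1\in(0,r_0]$ with $\max\{2c_2/c,\,C_1/c_1\}\,r_1^p<r_0^p$. Consider a minimizer with $x\in\X_{r_1}$ and $N>d$. Moving from the origin to $x$ and then following the minimizer shows that
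\[
c\,\omega(x_N^\star)\le G(x_N^\star)\le c_2\omega(x)+W_N(x)\le2c_2\omega(x).
\]
Thus $x_N^\star\in\X_{r_0}$, and \eqref{eq:local} yields
\[
\sum_{k=0}^{N-1}L(x_k^\star,u_k^\star)=W_N(x)-W_0(x_N^\star)\le C_1\omega(x).
\]
With $\theta_N:=C_1/(c_1(N-d))$, there is therefore $k\in\{1,\dots,N-1\}$ with $\omega(x_k^\star)\le\theta_N\omega(x)<r_0^p$. By \eqref{eq:local}, $W_\infty(x_k^\star)\le W_{N-k}(x_k^\star)+2c_2\theta_N\omega(x)$. Hence
\[
L(x,u_0^\star)+W_\infty(x_1^\star)\le\sum_{i=0}^{k-1}L(x_i^\star,u_i^\star)+W_\infty(x_k^\star)\le W_N(x)+2c_2\theta_N\omega(x).
\]
Likewise, an infinite trajectory from $x$ with rotated cost $S\le C_1\omega(x)$ has an index $k\le N-d$ with $\omega(x_k)\le\theta_N\omega(x)$. Then $W_N(x)\le S+W_{N-k}(x_k)\le S+c_2\theta_N\omega(x)$. Since $C_1>c_2$, we can take $S$ arbitrarily close to $W_\infty(x)$.

For $N$ so large that $3c_2\theta_N\le c_1/2$, these estimates combine to
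\[
W_\infty(x_1^\star)\le W_\infty(x)-\frac{c_1}{2}\omega(x)\le\Big(1-\frac{c_1}{2c_2}\Big)W_\infty(x).
\]
As $W_\infty\ge c_1\omega$ on $\X$, the set $\{x\in\X:W_\infty(x)<c_1r_1^p\}$ is contained in $\X_{r_1}$. It is thus invariant for all such horizons, and by \eqref{eq:local} it is a neighborhood of the origin. On it we have $c_1\|x\|^p\le W_\infty(x)\le c_2\|x\|^p$, and (ii) follows.

If condition (ii) of Theorem~\ref{thm:main} holds too, then by \eqref{eq:spas} the solutions from any $\X_\Delta$ with long enough horizons are uniformly bounded and enter this neighborhood within a fixed time. This proves the last assertion.

\emph{(ii)$\Rightarrow$(i).} We may assume that $r\le r_0$. As in Step 4 above, minimizers from $x\in\X_r$ satisfy $\|x_k^\star\|\le Cq^k\|x\|$ for $k\le N-\bar N$. For $x=0$ this gives $a_N\ge a_{\bar N}$, so $a$ is finite. For $x\in\X_r$ and large $N$, \eqref{eq:local} gives
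\[
W_N(x)\ge c_1\omega(x)+W_{\bar N}(x^\star_{N-\bar N})\ge a+\big(c_1-c_2C^pq^{p(N-\bar N)}\big)\omega(x).
\]
Hence there is $M\ge1$ with
\begin{equation}\label{eq:growth}
W_N(x)\ge a+\frac{c_1}{2}\omega(x)\qquad\text{for all }x\in\X_r,\ N\ge M.
\end{equation}

Let $G(y)<\infty$ and $\varepsilon>G(y)-a\ge0$. Choose a trajectory from the origin to $y$ with $\sum_k\ell(x_k,u_k)+\Vf(y)<a+\varepsilon$. By first resting at the origin, we can arrange that its length $n$ is at least $M$. Telescoping and $L\ge0$ give
\[
\sum_{k=0}^{n-1}L_0(x_k,u_k)<a+\varepsilon-G(y)\le\varepsilon,\qquad W_{n-k}(x_k)<a+\varepsilon\quad(0\le k\le n).
\]
Put $C_2:=1+2/c_1$, and suppose first that $c_3C_2\varepsilon<r^p$. If $k\le n-M$ and $x_k\in\X_r$, then \eqref{eq:growth} gives $\omega(x_k)\le2\varepsilon/c_1$, and Assumption~\ref{as:localjump} gives $\omega(x_{k+1})\le c_3C_2\varepsilon<r^p$. By induction, $\omega(x_{n-M})\le2\varepsilon/c_1$. Applying Assumption~\ref{as:localjump} to the last $M$ steps yields $\omega(y)\le c_3^MC_2\varepsilon$. If instead $c_3C_2\varepsilon\ge r^p$, then $\omega(y)\le r_0^p\le(r_0/r)^pc_3C_2\varepsilon$.

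Letting $\varepsilon$ decrease to $G(y)-a$, we obtain $G\ge a+c\,\omega$ for some $c>0$. In particular, every minimizing sequence of $G$ tends to the origin. Since $G\ge W_0$ and $W_0$ is continuous, $a\ge W_0(0)=0$. This proves (i).
\end{IEEEproof}

\begin{Remark}
Applying Assumption~\ref{as:localjump} to the last step of a nearly cheapest trajectory from the origin shows that $\lambda_0-\lambda\ge(c_1/c_3)\omega$. So under this assumption, positive semidefiniteness of $\Vf+\lambda$, as required in \cite[Theorem 3.5]{GZ26}, implies (i). The converse fails by Example~\ref{ex:gap}. That theorem also derives global stability from a global bound on $W_N$. We neither assume this bound nor claim global stability.
\end{Remark}

\subsection{Constant horizons and the required supply conjecture}

We now ask what follows from stability for constant horizons alone. Adding a constant to $\Vf$ does not change the controller. We therefore read the conjecture in \cite[Section III-C]{GZ26} in its weakest form: stability implies that $\Vf+\lambda_{rs}$ is bounded from below. Example~\ref{ex:gap} refutes this even for exponential stability. With $\lambda_0$ in place of $\lambda_{rs}$, it becomes true for non-practical stability.

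\begin{Proposition}\label{prop:true}
Let Assumption~\ref{as:diss} hold. Suppose that $\hat x_j\equiv0$ is a closed-loop solution for every large constant horizon, as is the case if the origin is Lyapunov stable for these horizons. Then $\Vf+\lambda_0$ is bounded from below. Under Assumptions~\ref{as:order} and~\ref{as:localjump}, moreover, $\Vf-\Vf(0)\ge-\lambda_0$.
\end{Proposition}
\begin{IEEEproof}
For large $N$ we have $a_N=L(0,u_0^\star)+a_{N-1}\ge a_{N-1}$. By Lemma~\ref{lem:rot}, $a_N=a$ for large $N$, so $a$ is finite. For such $N$, a minimizer from the origin satisfies $\sum_kL_0(x_k^\star,u_k^\star)=a-(\Vf+\lambda_0)(x_N^\star)\le0$. All terms of the sum thus vanish. Assumption~\ref{as:localjump} then gives $x_N^\star=0$, and hence $a=\Vf(0)$.
\end{IEEEproof}

For a class of scalar systems that contains both examples of \cite{GZ26}, practical stability for constant horizons already forces the condition of Theorem~\ref{thm:main}.

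\begin{Proposition}\label{prop:scalar}
Let $\Z=\R\times\R$, $f(x,u)=g(x)+u$ and $\ell(x,u)=\ell_1(x)+\ell_2(u)$, with $g$ strictly increasing and $\ell_2$ strictly convex. Let Assumptions~\ref{as:diss} and~\ref{as:jump} hold. Then the origin is SPAS for constant horizons if and only if $\Vf+\lambda_0$ is radially unbounded.
\end{Proposition}
\begin{IEEEproof}
Any state can be moved to any other in one step, at a cost that is continuous in both. So Assumption~\ref{as:reg}(b) holds, $\lambda_0$ is bounded on bounded sets, and $W_N(x)\ge a_{N+1}-L(0,x)$. In particular, each $W_N$ is bounded from below on bounded sets. Sufficiency follows from Theorem~\ref{thm:main}. For necessity, by Lemma~\ref{lem:conv} and \eqref{eq:compare} it is enough to verify \eqref{eq:lower}.

We use a classical exchange argument \cite{To78}. Let $y,y'$ be optimal successors of $x<x'$ for the same horizon. Adding the two optimality inequalities gives
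\[
\ell_2(y-g(x))+\ell_2(y'-g(x'))\le\ell_2(y'-g(x))+\ell_2(y-g(x')).
\]
For $y>y'$ this contradicts strict convexity. Hence $y\le y'$.

For $\Delta\ge1$ let $\bar N(\Delta)$ be the bound from Definition~\ref{def:spas} with $\delta=1/2$, and let $N\ge\bar N(\Delta)$. If the point $\Delta$ had an optimal successor in $[\Delta,\infty)$, then so would every point of that interval. Some closed-loop solution from $\Delta$ would then stay in it, contradicting \eqref{eq:spas}. The same argument applies to $-\Delta$. By monotonicity, $\X_\Delta=[-\Delta,\Delta]$ is invariant under every optimal step with horizon $N\ge\bar N(\Delta)$.

Put $\bar N_1:=\bar N(1)$, $\bar N_2:=\max\{\bar N_1,\bar N(\Delta)\}$ and $m:=\inf_{\X_1}W_{\bar N_1}$. If a minimizer from $x\in\X_\Delta$ visits $\X_1$ by time $N-\bar N_2$, it stays there until time $N-\bar N_1$, so $W_N(x)\ge m$. Otherwise $W_N(x)\ge(N-\bar N_2)\alpha(1)+\inf_{\X_\Delta}W_{\bar N_2}$, which exceeds $m$ for large $N$.
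\end{IEEEproof}

For practical stability in higher dimensions, the conjecture fails even with $\lambda_0$. It is known that stability of the feedback obtained from a single Riccati iterate is a delicate property \cite{BGPK85}. In our construction the dynamics permute the coordinates, so that each is left almost uncontrolled in only one step out of three.

\begin{theorem}\label{thm:counter}
Let $\Pi\in\R^{3\times3}$ be a cyclic permutation matrix of order three, let $\Z=\R^3\times\R^3$, and let
\[
f(x,u)=2\Pi x+u,\qquad\ell(x,u)=\|u\|^2,\qquad\Vf(x)=\varphi(x^{(1)})+3(x^{(2)})^2+3(x^{(3)})^2 .
\]
Then $\lambda_\Delta\equiv0$ for all $\Delta\ge0$, and Assumptions~\ref{as:diss}, \ref{as:reg}, \ref{as:jump}, \ref{as:order} and~\ref{as:localjump} hold. Minimizers exist in both of the following cases.
\begin{enumerate}[label=(\alph*)]
\item For $\varphi(s)=-\ln\ln(e+s^2)$, the function $\Vf+\lambda_0$ is unbounded from below. Nevertheless, for every constant horizon $N\ge2$ all closed-loop solutions satisfy
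\[
\|\hat x_j\|\le4\cdot2^{-j/3}\|\hat x_0\|+8\sqrt{2/N}.
\]
In particular, the origin is SPAS for constant horizons.
\item There is a continuous $\varphi$ with $\varphi(s)\ge-\ln\ln(e+s^2)$ for all $s$ for which the origin is not SPAS for constant horizons.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For $\lambda(x)=-\|x\|^2$ we have $L(x,u)=\|u\|^2+\|2\Pi x+u\|^2-\|x\|^2\ge\|x\|^2$. Any $y$ is reached from the origin by the input $(2\Pi)^{-n}y$ followed by $n$ zero inputs. Since $\ell\ge0$, this gives $\lambda_\Delta\equiv0$ and $L_\Delta=\|u\|^2$. The assumptions follow, with $p=2$, $d=1$ and $c_3=8$. If $\varphi(s)\ge-\ln\ln(e+s^2)$, the objective is coercive in the inputs, so minimizers exist.

In the variables $\Pi^{N-k}x_k$ and $\Pi^{N-k-1}u_k$, problem \eqref{eq:ocp} splits into three scalar problems with dynamics $z_{k+1}=2z_k+v_k$ and stage cost $v_k^2$. Their terminal costs are $\varphi(z_N)$, $3z_N^2$ and $3z_N^2$. We have $\min_v\{v^2+3(2z+v-y)^2\}=3(z-y/2)^2$. By induction, the scalar problem with terminal cost $3(z_N-y)^2$ has
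\begin{equation}\label{eq:quadratic}
\text{optimal value }\ 3(z_0-2^{-N}y)^2\qquad\text{and first input }\ v_0=-\tfrac32(z_0-2^{-N}y).
\end{equation}
In particular, $z_1=z_0/2$ in the second and third problems.

(a) In the first problem, stationarity gives $v_k=-2^{N-2-k}\varphi'(z_N)=2^{-k}v_0$. So $v_0$ has the sign of $z_N$, and
\[
z_N=2^N(z_0+\kappa v_0),\qquad\kappa:=\tfrac12\sum_{k=0}^{N-1}4^{-k}\ge\tfrac12 .
\]
The least input cost of reaching $z_N$ is proportional to $(z_N-2^Nz_0)^2$, and $\varphi$ is even. Hence every minimizer has $z_0z_N\ge0$. It follows that $z_0v_0\ge0$ and $|z_N|\ge2^{N-1}|v_0|$. Using $|s\varphi'(s)|\le2/\ln(e+s^2)$, we obtain
\[
v_0^2\le2^{1-N}|v_0z_N|=\tfrac12|z_N\varphi'(z_N)|\le\frac{1}{\ln(e+4^{N-1}v_0^2)} .
\]
If $v_0^2>2/N$, then $4^{N-1}v_0^2>2^N$, and the right-hand side is smaller than $1/(N\ln2)<2/N$. This is a contradiction, so $|v_0|\le\sqrt{2/N}$ for every $z_0$.

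The vectors $\xi_j:=\Pi^N\hat x_j$ therefore satisfy
\[
\xi_{j+1}=\Pi D\,\xi_j+b_j,\qquad D:=\operatorname{diag}(2,\tfrac12,\tfrac12),\qquad\|b_j\|\le\sqrt{2/N}.
\]
We have $\|\Pi D\|=2$, $\|(\Pi D)^2\|=1$ and $(\Pi D)^3=\tfrac12I$. Thus $\|(\Pi D)^j\|\le4\cdot2^{-j/3}$ and $\sum_{j\ge0}\|(\Pi D)^j\|=8$, which proves the estimate.

(b) Let $n_i:=4^i$, $y_i:=2^{n_i}$ and $\varphi(s):=\min_{i\ge1}\{3(s-y_i)^2-i\}$. On a bounded set only finitely many terms matter, so $\varphi$ is continuous. For $s<y_i/2$ the $i$-th term is nonnegative. For $s\ge y_i/2$ we have $\ln\ln(e+s^2)\ge\ln((4^i-1)\ln4)\ge i$. Hence $\varphi(s)\ge-\ln\ln(e+s^2)$.

Let $\hat x_0=0$ and $N=n_i+1$. By \eqref{eq:quadratic}, the $l$-th term leads to the optimal value $3\cdot4^{n_l-n_i-1}-l$. This equals $3/4-i$ for $l=i$, exceeds $1-i$ for $l<i$, and is positive for $l>i$. The minimizer is thus the one for $l=i$, and \eqref{eq:quadratic} gives $\|\hat x_1\|=3/4$. So \eqref{eq:spas} fails with $\delta=1/2$ for arbitrarily large $N$.
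\end{IEEEproof}

Increasing the terminal cost can thus destroy practical stability for constant horizons. Consequently, no lower bound on $\Vf$ is both necessary and sufficient for that property in this problem. This is why Theorem~\ref{thm:main} asks for transient optimality or for variable horizons. By that theorem, both fail in case (a).

\subsection{Consequences for the linear quadratic case}

Let $f(x,u)=Ax+Bu$ be controllable and unconstrained, and let $\ell$ consist of quadratic and linear terms, with input weight $R$. Suppose that \eqref{eq:diss} holds with $\lambda(x)=x^\top\Lambda x+v^\top x$ and $\alpha(s)=c_1s^2$. Then $L$ is a positive semidefinite quadratic form, and Assumptions~\ref{as:diss} and~\ref{as:order} hold with $p=2$.

The least rotated cost of reaching $y$ from the origin in $n\ge n_x$ steps is a positive semidefinite quadratic form in $y$ that is nonincreasing in $n$. Hence $\lambda_0(y)=y^\top\Lambda_0y+v^\top y$ for a symmetric matrix $\Lambda_0$. If $R-B^\top\Lambda_0B\succ0$, then $\|u\|^2$ is bounded by a multiple of $\|x\|^2+L_0(x,u)$, so Assumptions~\ref{as:jump} and~\ref{as:localjump} hold as well.

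For $\Vf(x)=x^\top P^{\mathrm f}x+\nu^\top x$ with symmetric $P^{\mathrm f}$, condition (i) of Theorem~\ref{thm:main} reads $P^{\mathrm f}\succ-\Lambda_0$. Condition (i) of Theorem~\ref{thm:exp} adds the gradient correction $\nu=-v$ of \cite{ZF18}. Quadratic terminal costs are treated in detail in \cite{ZG26}, and we claim nothing new for them. Our theorems show that the same function $\lambda_0$ is the threshold for every continuous terminal cost for which \eqref{eq:ocp} is solvable.

\section{Illustrative examples}\label{sec:examples}

Both examples are scalar and unconstrained, with $\ell(x,u)=u^2$.

\begin{Example}
The nonlinear example of \cite{GZ26} is $x_{k+1}=2x_k+x_k^3+1+u_k$. After shifting the optimal equilibrium to the origin it reads $x_{k+1}=g(x_k)+u_k$, with $g(0)=0$ and $g'\ge2$. For $\lambda(x)=-x^2$ we get $L(x,u)\ge g(x)^2/2-x^2\ge x^2$.

Since $g^{-1}$ is a contraction, every state is reached from the origin by one arbitrarily small input followed by zero inputs. Hence $\lambda_\Delta\equiv0$ and $L_\Delta=u^2$, and Proposition~\ref{prop:scalar} applies. A continuous terminal cost for which \eqref{eq:ocp} is solvable makes the equilibrium SPAS for constant horizons if and only if $\Vf(x)\to\infty$ as $|x|\to\infty$, however slowly.
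\end{Example}

\begin{Example}\label{ex:gap}
Consider
\[
x_{k+1}=x_k+e^{-x_k^2}(x_k+u_k).
\]
The function $\lambda(x)=(1-e^{x^2})/2$ is concave, so
\[
L(x,u)\ge u^2-\lambda'(x)\big(f(x,u)-x\big)=u^2+x(x+u)\ge\tfrac12(x^2+u^2).
\]
The input $u=x$ moves the origin to $x$, and $u=-x(1+e^{x^2})$ moves $x$ to the origin. Thus Assumptions~\ref{as:diss} and~\ref{as:order} hold with $p=2$ and $d=1$.

Every $y$ has a preimage under $f(\cdot,0)$ of modulus at most $|y|/(1+e^{-y^2})$, and hence a backward orbit that converges to the origin. As before, $\lambda_\Delta\equiv0$ and $L_\Delta=u^2$. Since $|f(x,u)|\le2|x|+|u|$, Assumptions~\ref{as:jump} and~\ref{as:localjump} hold too.

By Theorem~\ref{thm:main}, every continuous radially unbounded $\Vf$ makes the origin SPAS for variable horizons. By Theorem~\ref{thm:exp}, $\Vf(x)=bx^2$ with any $b>0$ yields exponential stability on each bounded set of initial states, for all sufficiently long horizons.

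In contrast, the theorems of \cite{GZ26} apply to no polynomial terminal cost. To see this, follow the uncontrolled solution from $x_0=1$. For $x\ge1$ we have $xe^{-x^2}\le e^{-x}$, so
\[
e^{x_{k+1}}\le e^{x_k}\exp(e^{-x_k})\le e^{x_k}+2 .
\]
Thus $1\le x_k\le\ln(e+2k)$, and $\Vf(x_k)=o(k)$ for every polynomial $\Vf$. On the other hand, any function $\tilde\lambda$ that satisfies \eqref{eq:diss} with some $\tilde\alpha\in\K$ obeys $\tilde\lambda(x_k)\le\tilde\lambda(1)-k\tilde\alpha(1)$. This includes $\lambda_{rs}$. Hence $\Vf+\tilde\lambda$ is unbounded from below.
\end{Example}

\section{Conclusions}\label{sec:conclusions}

For strictly pre-dissipative problems, the terminal cost should be compared with the non-strict required supply. Under the stated regularity and coercivity assumptions, radial unboundedness of their sum is equivalent to semiglobal practical stability for variable horizons, and to transient optimality for constant horizons. Under local assumptions of order $p$, a global minimum of the sum at the equilibrium with growth of that order is equivalent to local exponential stability for variable horizons. For practical stability with constant horizons alone, radial unboundedness is sufficient, and it is necessary for a class of scalar systems. In dimension three, even a lower bound on the sum is not necessary.

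\end{document}
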